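# Bounded-column matrix factorization and its exact rank and nuclear norm counterpart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Bian and Toh proposed a factorized model for robust principal component analysis in which every column of the factors has norm at most $\tau$. They related it to the rank regularized problem when this bound is large or inactive. We determine which matrix problem the model solves for arbitrary $\tau$: the rank is replaced by $\max\{\operatorname{rank}(Z),\lceil\|Z\|_*/\tau^2\rceil\}$. We prove that the bounds obstruct the transfer of local minimizers at exactly one new class of points, the pairs whose active columns are orthogonal and of full length. For smooth losses there is no exception: at every second-order stationary point all column multipliers coincide, and the product is stationary for the matrix problem. These results are derived from a theory for unequal column bounds, which act as truncated nuclear norm constraints. As a by-product, we characterize the prescribed norms for which no convex function of a frame operator has a spurious local minimizer.

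## 1 Introduction

Robust principal component analysis separates data into a low-rank matrix $Z$ and a sparse matrix $S$. Li, Bian and Toh [1] model this task by

$$\min_{\operatorname{rank}(Z)\le d,\ S\in\mathcal B^S}\ f(Z,S)+2\lambda\operatorname{rank}(Z)+\beta\|S\|_0,\tag{L}$$

where $f$ is locally Lipschitz and $\mathcal B^S\subseteq\mathbb R^{m\times n}$ is a box containing $0$. For computation they use the bounded factorization problem

$$\min_{\|X_i\|,\|Y_i\|\le\tau,\ S\in\mathcal B^S}\ f(XY^{\mathsf T},S)+\lambda\big(\operatorname{nnzc}(X)+\operatorname{nnzc}(Y)\big)+\beta\|S\|_0.\tag{FB}$$

Here $X_i,Y_i$ are the columns of $X\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^{n\times d}$, and $\operatorname{nnzc}$ counts nonzero columns. Throughout, $\lambda>0$, $\beta\ge0$ and $0<\tau<\infty$.

The finite bound supplies the Lipschitz constants used in the relaxation and convergence theory of [1]. However, (FB) is linked to (L) only when $\tau^2$ dominates the spectral norm of a solution [1, Proposition 2], [2, Proposition 2], or when the bound is inactive. This raises a question: *when the bound is active, which matrix problem does (FB) solve, and does the answer extend to local minimizers and stationary points?* We show that the right problem is

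$$\min_{\rho(Z)\le d,\ S\in\mathcal B^S}\ f(Z,S)+2\lambda\rho(Z)+\beta\|S\|_0,\qquad \rho(Z):=\max\Big\{\operatorname{rank}(Z),\Big\lceil\frac{\|Z\|_*}{\tau^2}\Big\rceil\Big\}.\tag{LN}$$

Without bounds, the local theory is known. Local minimizers pass from the factors to the product for every loss exactly where the product map is open [5, Theorem 2.3]. These points were determined by Behrends [3] and by Nouiehed and Razaviyayn [4]; see also [5, Proposition 2.8]. Ha, Liu and Barber [6] showed that second-order stationary factors give stationary products. McRae and Zhang [7] recently obtained sharp landscape results under a Frobenius penalty. All these models are invariant under $(X,Y)\mapsto(XO,YO)$ for orthogonal $O$. Column bounds destroy this invariance and introduce a separate constraint for each column.

Separate norm constraints are familiar from frame theory, where $Y=X$. Benedetto and Fickus [8] proved that the frame potential has no spurious local minimizers on unit norm frames. This was extended to convex functions of the spectrum of $XX^*$ in [9, Theorem 2]. For arbitrary prescribed norms, [10] proves it for distances to a positive semidefinite target in strictly convex unitarily invariant norms. These results concern special losses, and they do not involve two different factors.

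In this paper we allow a different bound for each column, and then specialize to (FB). Our contributions are the following.

(i) We identify the set of products of bounded factors and deduce that (FB) and (LN) have the same global minimizers (Theorem 1).

(ii) We classify the points at which the bounded product map is open (Theorem 2). This settles the transfer of local minimizers for arbitrary, possibly nonsmooth, losses.

(iii) We prove that every second-order stationary point has a stationary product, including the points where openness fails (Theorem 3).

(iv) We determine exactly which column bounds exclude spurious solutions for all smooth convex losses, and which frame norms do so for all convex losses (Theorem 4).

Theorems 2 and 3 are the main results. Sections 2, 3 and 4 treat global minimizers, local minimizers and stationary points. Section 5 treats convex losses, and Section 6 concludes.

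**Notations.** The singular values $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ are padded with zeros. The nuclear, spectral and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$. For $a_1\ge\dots\ge a_k>0$, set

$$T_j(Z):=\sum_{i>j}\sigma_i(Z),\qquad A_j:=\sum_{j<i\le k}a_i,\qquad \varphi(X,Y):=XY^{\mathsf T},$$

$$\mathcal B_a:=\{(X,Y)\in\mathbb R^{m\times k}\times\mathbb R^{n\times k}:\|X_i\|^2,\|Y_i\|^2\le a_i\ \forall i\},$$

$$\mathcal K_a:=\{Z:T_j(Z)\le A_j,\ 0\le j\le k\},\qquad \mathcal K_k:=\{Z:\rho(Z)\le k\}.$$

We write $X_C$ for the columns indexed by $C$. A pair is *balanced* if $X^{\mathsf T}X=Y^{\mathsf T}Y$. The *active pair* of a feasible point $(X,Y,S)$ of (FB) is $(X_{\mathbb I},Y_{\mathbb I})$, where $\mathbb I=\{i:X_i\ne0,\ Y_i\ne0\}$. The set $\mathcal B^S_{\mathbb J}$ consists of the matrices in $\mathcal B^S$ supported in the support of $S$ if $\beta>0$, and equals $\mathcal B^S$ if $\beta=0$. The symbols $V$, $\mathcal G$ and $\mathcal L$ denote the optimal value, global minimizers and local minimizers of a problem.

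## 2 Global equivalence of problems (FB) and (LN)

In this section we compute $\varphi(\mathcal B_a)$. We use three standard facts of matrix analysis.

**(S1)** (Schur–Horn [14].) A vector is the diagonal of a real symmetric matrix with given eigenvalues iff it is majorized by them. If a principal submatrix of order $l$ has trace equal to the sum of the $l$ smallest eigenvalues, then it is a direct summand carrying those eigenvalues (Ky Fan).

**(S2)** If $\operatorname{rank}(B)\le j$, then $\|Z-B\|_*\ge T_j(Z)$. Equality forces $B$ to be the sum of the first $j$ terms of an SVD of $Z$. Indeed, $\sigma_i(Z-B)\ge\sigma_{i+j}(Z)$, so equality makes $B$ a best approximation in the Frobenius norm.

**(S3)** We have $2\|XY^{\mathsf T}\|_*\le\|X\|_F^2+\|Y\|_F^2$, with equality iff the pair is balanced. The balanced $k$-column factorizations of $Z$ are the pairs $([U\Sigma^{1/2},0]O,[V\Sigma^{1/2},0]O)$, where $Z=U\Sigma V^{\mathsf T}$ is a compact SVD and $O$ is orthogonal. By compactness, if $(X,Y)$ is balanced and $Z^\nu\to XY^{\mathsf T}$ with $\operatorname{rank}(Z^\nu)\le k$, then the $Z^\nu$ have balanced factorizations converging to $(X,Y)$.

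**Definition 1.** For $Z\in\mathcal K_a$, an index $j\in\{0,\dots,k-1\}$ is *tight* if $T_j(Z)=A_j$. A tight index $j\ge1$ is a *tie* if $\sigma_j(Z)=\sigma_{j+1}(Z)$. A pair with $k$ columns is *isometric* if $k\ge2$ and $X^{\mathsf T}X=Y^{\mathsf T}Y=\tau^2I_k$.

The use of (S1) to prescribe column norms in the next proof is classical in frame design, see [10, Theorem 2.5]. Equalized factorizations also appear in the analysis of dropout [12].

**Proposition 1.** The following statements hold.

(i) $\varphi(\mathcal B_a)=\mathcal K_a$.

(ii) Let $(X,Y)\in\mathcal B_a$, and let $j$ be tight for $Z=XY^{\mathsf T}$. Split $X=[X',X'']$ and $Y=[Y',Y'']$ after column $j$. Then $X'Y'^{\mathsf T}$ has rank $j$ and is the sum of the first $j$ terms of an SVD of $Z$. The pair $(X'',Y'')$ is balanced, and $\|X_i\|^2=\|Y_i\|^2=a_i$ for $i>j$.

(iii) If all $a_i=\tau^2$, then $\mathcal K_a=\mathcal K_k$, and the product of a pair in $\mathcal B_a$ has a tie iff the pair is isometric.

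*Proof.* For any $(X,Y)\in\mathcal B_a$ and $0\le j\le k$, (S2) and (S3) give

$$T_j(Z)\le\|X''Y''^{\mathsf T}\|_*\le\tfrac12\big(\|X''\|_F^2+\|Y''\|_F^2\big)\le A_j.$$

Thus $\varphi(\mathcal B_a)\subseteq\mathcal K_a$. The equality cases give (ii), since $T_j(Z)=A_j>0$ implies $\sigma_{j+1}(Z)>0$.

Conversely, let $Z\in\mathcal K_a$. Choose $c\ge0$ so that the numbers $b_i=\min\{a_i,c\}$ sum to $\|Z\|_*$, and let $h=|\{i:a_i>c\}|$. For $j\ge h$ we have $\sum_{i>j}b_i=A_j\ge T_j(Z)$, so $\sum_{i\le j}b_i\le\sum_{i\le j}\sigma_i$. For $j<h$,

$$\sum_{i\le j}\sigma_i\ge\frac jh\sum_{i\le h}\sigma_i\ge jc=\sum_{i\le j}b_i.$$

By (S1) and (S3), $Z$ has a balanced factorization with squared column norms $b_i\le a_i$. This proves (i).

For (iii), a matrix of rank at most $k$ satisfies $T_j(Z)\le\frac{k-j}{k}\|Z\|_*$, so $\mathcal K_a=\mathcal K_k$. An index $j\ge1$ is tight iff $\sigma_1=\dots=\sigma_k=\tau^2$. In that case $0$ is also tight, and (ii) shows that the pair is isometric. The converse is immediate. ∎

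**Theorem 1.** For every $\tau$,

$$V_{\rm(FB)}=V_{\rm(LN)}\quad\text{and}\quad\mathcal G_{\rm(LN)}=\{(XY^{\mathsf T},S):(X,Y,S)\in\mathcal G_{\rm(FB)}\}.$$

*Proof.* Applying Proposition 1 to the active pair gives

$$\operatorname{nnzc}(X)+\operatorname{nnzc}(Y)\ge2\rho(XY^{\mathsf T})\tag{1}$$

at every feasible point. By the same proposition, every $Z$ with $\rho(Z)\le d$ has a feasible factorization attaining equality. ∎

**Remark 1.** A global minimizer $(Z,S)$ of (L) is therefore represented in (FB) at the same objective value iff $\|Z\|_*\le\tau^2\operatorname{rank}(Z)$. The exact requirement on $\tau^2$ is the mean of the nonzero singular values, whereas [1, 2] use the largest one.

## 3 Relations on local minimizers

A map is *open at a point* if it sends every neighborhood of that point onto a neighborhood of its image. In this section we find all points where $\varphi:\mathcal B_a\to\mathcal K_a$ is open.

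### 3.1 General column bounds

We begin with an elementary fact that is also needed in Section 4.

**Proposition 2.** Let $X,Y$ have $l$ columns, and let $c>0$ satisfy $c\ge\sigma_l(XY^{\mathsf T})$. There are $q,q'\in\mathbb R^l$ with

$$q^{\mathsf T}q'=1,\qquad\|Xq\|^2+\|Yq'\|^2\le2c.$$

For a balanced pair one can take $q=q'$.

*Proof.* If $\sigma=\sigma_l(XY^{\mathsf T})>0$ has singular vectors $u,v$, take $q=Y^{\mathsf T}v/\sqrt\sigma$ and $q'=X^{\mathsf T}u/\sqrt\sigma$. If $\sigma=0$, one factor has a unit null vector $w$, say $Xw=0$. Take $q=w/\varepsilon$ and $q'=\varepsilon w$ with $\varepsilon$ small. For a balanced pair, take a unit eigenvector for the least eigenvalue of $X^{\mathsf T}X$. ∎

Next we show that slack in the product can be spread over all columns by an arbitrarily small change of the factors.

**Proposition 3.** Let $(X,Y)\in\mathcal B_a$, and suppose that $Z=XY^{\mathsf T}$ has no tight index. Then there are matrices $R$ arbitrarily close to $I_k$ for which $(XR,YR^{-\mathsf T})$ is interior to $\mathcal B_a$.

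*Proof.* Put $m_i(R)=\frac12(\|(XR)_i\|^2+\|(YR^{-\mathsf T})_i\|^2)$, and fix an open neighborhood $\mathcal N$ of $I_k$ consisting of invertible matrices. Among the $R\in\mathcal N$ with $m_i(R)\le a_i$ for all $i$, choose one for which $C=\{i:m_i(R)=a_i\}$ has the fewest elements.

Suppose that $C\ne\emptyset$, and call the transformed pair $(X,Y)$ again. Consider the moves $(Xe^{t\Omega},Ye^{-t\Omega^{\mathsf T}})$ with $t>0$ small. By minimality, no such move can decrease some $m_i$ with $i\in C$ while increasing none of them. We use this three times.

First, let $i\in C$ and $h\notin C$. The choices $\Omega=\pm e_he_i^{\mathsf T}$ and $\Omega=\pm e_ie_h^{\mathsf T}$ change only columns $i$ and $h$. The derivatives of $m_i$ are $\pm\langle X_i,X_h\rangle$ and $\mp\langle Y_i,Y_h\rangle$. Hence

$$X_i\perp X_h,\qquad Y_i\perp Y_h\qquad(i\in C,\ h\notin C).\tag{2}$$

Second, take $\Omega=Y^{\mathsf T}Y-X^{\mathsf T}X$. The derivative of $m_i$ is $-\|\Omega e_i\|^2$, and column $i$ does not move if $\Omega e_i=0$. Hence $\Omega e_i=0$ for all $i\in C$, so $(X_C,Y_C)$ is balanced.

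Third, let $s>0$ be the largest eigenvalue of $X_C^{\mathsf T}X_C$, with unit eigenvector $p$ extended by zeros. Put $l=k-|C|$. Suppose that $l\ge1$ and $\sigma_l(X_{C^c}Y_{C^c}^{\mathsf T})<s$. Proposition 2 gives $q,q'$ supported off $C$ with $q^{\mathsf T}q'=1$ and $\|Xq\|^2+\|Yq'\|^2<2s$. For $\Omega=qp^{\mathsf T}-pq'^{\mathsf T}$ and $i\in C$,

$$e^{t\Omega}e_i=e_i+p_i\big((\cos t-1)p+(\sin t)q\big).$$

The same formula holds for $e^{-t\Omega^{\mathsf T}}e_i$ with $q'$ in place of $q$. By (2), $m_i$ changes by

$$p_i^2\sin^2t\,\Big(\tfrac12\|Xq\|^2+\tfrac12\|Yq'\|^2-s\Big).$$

This is nonpositive on $C$ and negative for some $i$, which is impossible.

It follows from this and (2) that the $l$ largest singular values of $Z$ come from the columns outside $C$. Thus $T_l(Z)=\|X_CY_C^{\mathsf T}\|_*=\sum_{i\in C}a_i\ge A_l$, so $l$ is tight. This contradiction proves $C=\emptyset$.

We now have $\|X_i\|\|Y_i\|\le m_i<a_i$ for every $i$. If one of these two columns has length at least $\sqrt{a_i}$, shrink it to slightly below $\sqrt{a_i}$ and scale the other reciprocally. Both are then interior. The original pair was feasible, so these scalings tend to $1$ as $\mathcal N$ shrinks. ∎

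For points with a tight index we need a local Schur–Horn theorem. The version below is close to the continuity results of Chen and Li [11], which also rest on a decomposition into connected blocks. Its first step is the usual regularity argument for non-orthodecomposable frames [13]. We give a proof because we need inequality constraints and conjugating matrices that tend to the identity.

For a symmetric matrix $M$ with eigenvalues $\xi_1\ge\dots\ge\xi_k$, write $t_j(M)=\sum_{i>j}\xi_i$.

**Proposition 4.** Let $M$ be symmetric with diagonal $a$. Assume that $\xi_j(M)>\xi_{j+1}(M)$ whenever $1\le j<k$ and $t_j(M)=A_j$. Let symmetric matrices $M^\nu\to M$ satisfy $t_j(M^\nu)\le A_j$ for $0\le j<k$. Then there are orthogonal $O_\nu\to I_k$ with $\operatorname{diag}(O_\nu^{\mathsf T}M^\nu O_\nu)\le a$ for large $\nu$.

*Proof.* The *components* of $M$ are those of the graph of its nonzero off-diagonal entries.

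*Step 1: $M$ has one component.* If $M_{ih}\ne0$ and $i\ne h$, the derivative of $O\mapsto\operatorname{diag}(O^{\mathsf T}MO)$ at $I_k$ along $e_ie_h^{\mathsf T}-e_he_i^{\mathsf T}$ is a nonzero multiple of $e_i-e_h$. These vectors span $\mathbf 1^\perp$. By the implicit function theorem, every symmetric $\tilde M$ near $M$ admits an orthogonal $O$, tending to $I_k$ as $\tilde M\to M$, such that

$$\operatorname{diag}(O^{\mathsf T}\tilde MO)=\operatorname{diag}(M)+\frac{\operatorname{tr}\tilde M-\operatorname{tr}M}{k}\,\mathbf 1.\tag{3}$$

This suffices, since $\operatorname{tr}M^\nu\le\operatorname{tr}M$.

*Step 2: $t_j(M)<A_j$ for all $1\le j<k$.* Suppose that $M$ has several components. We merge two of them by an arbitrarily small orthogonal conjugation that preserves the diagonal. Repeating this and applying Step 1 proves the assertion.

For a component $C$, let $[l_C,u_C]$ be the convex hull of the spectrum of its block. Suppose that, of any two such intervals, one lies weakly to the left of the other. Then a component $C$ with least midpoint carries the $|C|$ smallest eigenvalues. This gives $t_{k-|C|}(M)=\sum_{i\in C}a_i\ge A_{k-|C|}$, a contradiction.

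Hence there are distinct components $C,D$ with $l_C<u_D$ and $l_D<u_C$. After possibly exchanging them, some $c\in[l_D,u_D]$ satisfies $l_C<c<u_C$. Choose unit vectors $p$ and $q$, supported on $C$ and $D$, with

$$p^{\mathsf T}Mp=q^{\mathsf T}Mq=c.$$

We take $p$ to be a combination of eigenvectors for $l_C$ and $u_C$, so that $Mp\ne cp$.

Conjugate $M$ by $\exp(\theta(qp^{\mathsf T}-pq^{\mathsf T}))$ with $\theta>0$ small. The other components are unchanged, and so are the traces of the $C$ and $D$ blocks. The derivative of the $(C,D)$ block at $\theta=0$ sends $q$ to $cp-Mp\ne0$, so this block becomes nonzero. Now restore the diagonal by applying (3) to the two diagonal blocks separately. They remain connected, and the $(C,D)$ block remains nonzero. Thus $C$ and $D$ have merged.

*Step 3: the remaining case.* We use induction on $k$. Let $j\ge1$ be the largest index below $k$ with $t_j(M)=A_j$. By (S1), $M=M_1\oplus M_2$, where $M_2$ carries the $k-j$ smallest eigenvalues. Because of the spectral gap, after a conjugation tending to the identity we may assume that $M^\nu=M_1^\nu\oplus M_2^\nu$.

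Put $\delta_\nu=A_j-\operatorname{tr}M_2^\nu\ge0$, so that $\delta_\nu\to0$. Let $p$ be a unit eigenvector for the least eigenvalue of $M_1^\nu$, and $q$ one for the largest eigenvalue of $M_2^\nu$. Rotate their plane through the angle $\theta_\nu\to0$ given by

$$\sin^2\theta_\nu=\frac{\delta_\nu}{\xi_j(M^\nu)-\xi_{j+1}(M^\nu)}.$$

The diagonal blocks become $M_1^\nu-\delta_\nu pp^{\mathsf T}$ and $M_2^\nu+\delta_\nu qq^{\mathsf T}$, which converge to $M_1$ and $M_2$.

For $0\le i<j$, the $j-i$ smallest eigenvalues of the first block sum to $t_i(M^\nu)-A_j\le A_i-A_j$. The second block has trace $A_j$. Its other inequalities hold for large $\nu$, since they are strict for $M_2$. Both $M_1$ and $M_2$ inherit the gap assumption. Applying the induction hypothesis to each diagonal block completes the proof. ∎

Let $\varphi_\infty$ denote the product map from all $k$-column pairs onto the matrices of rank at most $k$. It is open at $(X,Y)$ if

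$$\operatorname{rank}(X)=\operatorname{rank}(Y)=\operatorname{rank}(XY^{\mathsf T}).\tag{4}$$

Indeed, let $R=[Y^{\mathsf T}V\Sigma^{-1/2},N]$, where the columns of $N$ form a basis of $\ker X$. Then $(XR,YR^{-\mathsf T})$ is balanced, and (S3) applies. For $k<\min\{m,n\}$, condition (4) is also necessary [4], [5, Proposition 2.8]. The remaining widths are treated in [3].

**Theorem 2.** Let $(X,Y)\in\mathcal B_a$ and $Z=XY^{\mathsf T}$, and consider $\varphi:\mathcal B_a\to\mathcal K_a$.

(i) If $Z$ has no tight index, then $\varphi$ is open at $(X,Y)$ iff $\varphi_\infty$ is.

(ii) If $Z$ has a tight index but no tie, then $\varphi$ is open at $(X,Y)$.

(iii) If $Z$ has a tie, then $\varphi$ is not open at $(X,Y)$. Moreover, there are a norm $\|\cdot\|_\diamond$ and a matrix $Z^\star\ne Z$ such that the segment $[Z,Z^\star]$ lies in $\mathcal K_a$, while $(X,Y)$ is a local minimizer of $\|\varphi(\cdot)-Z^\star\|_\diamond$ on $\mathcal B_a$.

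*Proof.* (i) Near $Z$, the set $\mathcal K_a$ coincides with the matrices of rank at most $k$. This gives necessity. Conversely, openness of $\varphi_\infty$ is invariant under $(X,Y)\mapsto(XR,YR^{-\mathsf T})$. By Proposition 3, every neighborhood of $(X,Y)$ then contains an interior point of $\mathcal B_a$ with product $Z$ at which $\varphi_\infty$ is open.

(ii) Let $j$ be the smallest tight index, and split the pair as in Proposition 1(ii). Take $Z^\nu\to Z$ in $\mathcal K_a$, and split an SVD of $Z^\nu$ after its $j$th term. Since $j$ is not a tie, the two parts converge to $X'Y'^{\mathsf T}$ and $X''Y''^{\mathsf T}$. The first part is absent if $j=0$.

The pair $(X',Y')$ satisfies (4), and its product has no tight index for $(a_1,\dots,a_j)$. By (i), the first parts have feasible factorizations converging to $(X',Y')$.

By (S3), the second parts have balanced factorizations converging to $(X'',Y'')$. Their Gram matrices $M^\nu$ satisfy $t_i(M^\nu)=T_{j+i}(Z^\nu)\le A_{j+i}$. They converge to $X''^{\mathsf T}X''$, whose diagonal is $(a_{j+1},\dots,a_k)$. There is no tie, so Proposition 4 applies. Multiplying both factors by $O_\nu$ makes them feasible and changes neither their product nor their limit. Thus every sequence $Z^\nu\to Z$ lifts to a sequence converging to $(X,Y)$, which is openness.

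(iii) Let $j$ be a tie. Take an SVD $Z=\sum_i\sigma_iu_iv_i^{\mathsf T}$ whose first $j$ terms sum to $X'Y'^{\mathsf T}$, and put

$$\Delta=u_{j+1}v_{j+1}^{\mathsf T}-u_jv_j^{\mathsf T},\qquad Z^\star=Z+\sigma_j\Delta.$$

Along $[Z,Z^\star]$, two equal singular values move apart with constant sum. No $T_i$ increases, so the segment lies in $\mathcal K_a$.

Let $(\tilde X,\tilde Y)\in\mathcal B_a$ be near $(X,Y)$, with product $\tilde Z$. Let $P$ be the orthogonal projector onto the complement of the span of the first $j$ columns of $\tilde X$. By (S2),

$$\|P\tilde Z\|_*\le A_j=T_j(Z)\le\|PZ\|_*.$$

Hence any subgradient $W$ of the nuclear norm at $PZ$ satisfies

$$\langle PW,\tilde Z-Z\rangle\le0,\qquad\|PW\|_2\le1.\tag{5}$$

As $\tilde X\to X$, we have $P\to I-\sum_{i\le j}u_iu_i^{\mathsf T}$. Every cluster point $W_0$ of $W$ is a subgradient at $\sum_{i>j}\sigma_iu_iv_i^{\mathsf T}$, so $u_{j+1}^{\mathsf T}W_0v_{j+1}=1$. Therefore $\langle PW,\Delta\rangle\ge\frac12$ near $(X,Y)$.

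Write $\tilde Z-Z=s\Delta+E$ with $E\perp\Delta$. Then (5) gives $s\le2\|E\|_*$. Define the norm $\|s\Delta+E\|_\diamond=|s|+2\|E\|_*$. We obtain

$$\|\tilde Z-Z^\star\|_\diamond\ge\sigma_j-s+2\|E\|_*\ge\sigma_j=\|Z-Z^\star\|_\diamond.$$

So $(X,Y)$ is a local minimizer, and the image of a small neighborhood of it misses $(Z,Z^\star]$. ∎

### 3.2 Equal column bounds

For equal bounds, the ties are exactly the isometric pairs. They are therefore the only obstruction that $\tau$ adds.

**Corollary 1.** Problems (FB) and (LN) are related as follows.

(i) $\mathcal L_{\rm(LN)}\subseteq\{(XY^{\mathsf T},S):(X,Y,S)\in\mathcal L_{\rm(FB)}\}$.

(ii) Let $(X,Y,S)\in\mathcal L_{\rm(FB)}$ have $k$ active columns, and put $Z=XY^{\mathsf T}$. If the active pair satisfies (4) and is not isometric, then $(Z,S)$ locally minimizes $f$ on $\mathcal K_k\times\mathcal B^S_{\mathbb J}$, and $(Z,S)\in\mathcal L_{\rm(LN)}$. Condition (4) is automatic if $\|Z\|_*=k\tau^2$.

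*Proof.* For (i), choose a factorization with equality in (1) and use the continuity of $\varphi$.

For (ii), the penalties are locally constant when only the active columns and the entries allowed in $\mathcal B^S_{\mathbb J}$ vary. Theorem 2 then gives local minimality of $f$ on $\mathcal K_k\times\mathcal B^S_{\mathbb J}$, and hence on its subset $\mathcal K_{\rho(Z)}\times\mathcal B^S_{\mathbb J}$. The functions $\rho$ and $\|\cdot\|_0$ are integer valued and lower semicontinuous. Nearby points outside this subset therefore pay a fixed additional penalty, which exceeds the change in $f$. The last assertion follows from Proposition 1(ii) with $j=0$. ∎

**Remark 2.** The exception occurs for a weighted $\ell_1$ loss. Let $m=n=d=2$, $\tau=1$ and

$$f(Z)=2|Z_{11}-2|+|Z_{12}|+|Z_{21}|+|Z_{22}-1|.$$

For a feasible pair near $(I_2,I_2)$, choose $w=(1,t)^{\mathsf T}\perp X_2$ with $|t|\le\frac12$. Then $w^{\mathsf T}Zw\le\|w\|^2$, which gives $2(Z_{11}-1)\le|Z_{12}|+|Z_{21}|+|Z_{22}-1|$. Thus $f\ge2=f(I_2)$ near this pair. However, $f$ decreases strictly along the segment from $I_2$ to $\operatorname{diag}(2,0)$, on which $\rho=2$.

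## 4 Relations on stationary points

In this section we show that smoothness removes every exception at the level of stationarity.

### 4.1 General column bounds

Consider minimizing $g(XY^{\mathsf T})$ on $\mathcal B_a$, where $g$ is $C^2$. Put $Z=XY^{\mathsf T}$ and $G=-\nabla g(Z)$. A stationary point has multipliers $\mu_i,\mu_i'\ge0$, vanishing for inactive constraints, such that

$$GY_i=\mu_iX_i,\qquad G^{\mathsf T}X_i=\mu_i'Y_i.\tag{6}$$

Since $\mu_ia_i=X_i^{\mathsf T}GY_i=\mu_i'a_i$, we have $\mu_i'=\mu_i$. With $\dot Z=\dot XY^{\mathsf T}+X\dot Y^{\mathsf T}$, the Hessian of the Lagrangian is

$$H(\dot X,\dot Y)=\nabla^2g(Z)[\dot Z,\dot Z]-2\langle G,\dot X\dot Y^{\mathsf T}\rangle+\sum_i\mu_i\big(\|\dot X_i\|^2+\|\dot Y_i\|^2\big).$$

**Definition 2.** A stationary point is *second-order stationary* if $H\ge0$ on the subspace

$$\mathcal T=\{(\dot X,\dot Y):\dot X_i\perp X_i,\ \dot Y_i\perp Y_i\ \forall i\}.$$

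The active constraint gradients are linearly independent, so every local minimizer is second-order stationary.

The next proof groups columns by their multipliers, as in [8], and treats rank deficiency as in [6]. Its key step is a $2\times2$ determinant in which the curvature of the loss cancels.

**Theorem 3.** Let $(X,Y)$ be second-order stationary. Put $r=\operatorname{rank}(Z)$ and $\mu_0=0$.

(i) We have $\mu_1\le\dots\le\mu_k$. If $\mu_j<\mu_{j+1}$, then $j$ is tight. If in addition $j\ge1$, then $a_j>a_{j+1}$ and $\sigma_j(Z)>\sigma_{j+1}(Z)$.

(ii) For a compact SVD $Z=U\Sigma V^{\mathsf T}$,

$$G=U\operatorname{diag}(\mu_1,\dots,\mu_r)V^{\mathsf T}+G_\perp,\qquad U^{\mathsf T}G_\perp=0,\quad G_\perp V=0.$$

If $r<k$, then $\|G_\perp\|_2\le\mu_k$.

(iii) The product is stationary for $g$ on $\mathcal K_a$, that is,

$$\langle\nabla g(Z),\tilde Z-Z\rangle\ge-o(\|\tilde Z-Z\|_F)\qquad(\tilde Z\in\mathcal K_a).$$

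*Proof.* (i) Partition the indices into groups $C$ with a common multiplier $\mu_C$, and put $Z_C=X_CY_C^{\mathsf T}$. By (6), $GG^{\mathsf T}X_i=\mu_i^2X_i$. Columns of $X$ from different groups are therefore orthogonal, and the same holds for $Y$. If $\mu_C>0$, all columns of the group have full length, and the group is balanced because

$$\mu_CX_C^{\mathsf T}X_C=X_C^{\mathsf T}GY_C=\mu_CY_C^{\mathsf T}Y_C.$$

We claim that

$$\mu_D<\mu_C\quad\Longrightarrow\quad\sigma_{|D|}(Z_D)>\sigma_1(Z_C).\tag{7}$$

Suppose not, and put $s=\sigma_1(Z_C)>0$. Take a unit vector $p$ supported on $C$ with $\|Xp\|^2=\|Yp\|^2=s$. Proposition 2 gives $q,q'$ supported on $D$ with

$$q^{\mathsf T}q'=1,\qquad b:=\|Xq\|^2+\|Yq'\|^2\le2s,$$

and with $q=q'$ if $\mu_D>0$. Consider the directions

$$\Gamma_1=(Xqp^{\mathsf T},\,Yq'p^{\mathsf T}),\qquad\Gamma_2=(Xpq'^{\mathsf T},\,Ypq^{\mathsf T}).$$

Both lie in $\mathcal T$, and both give $\dot Z=Xq(Yp)^{\mathsf T}+Xp(Yq')^{\mathsf T}$. Put $h=\nabla^2g(Z)[\dot Z,\dot Z]$ and $\delta=\mu_C-\mu_D>0$. By (6) and the disjointness of $C$ and $D$, the matrix of $H$ with respect to $\Gamma_1,\Gamma_2$ is

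$$\begin{pmatrix}h+b\delta&h\\h&h-2s\delta\end{pmatrix}\preceq\begin{pmatrix}h+2s\delta&h\\h&h-2s\delta\end{pmatrix}.$$

The right side has determinant $-4s^2\delta^2<0$. This contradicts $H\ge0$ and proves (7).

For $i\in C$ and $l\in D$ as in (7), we obtain

$$a_i\le\sigma_1(Z_C)<\sigma_{|D|}(Z_D)\le\|X_l\|\|Y_l\|\le a_l.$$

The third inequality holds because deleting column $l$ leaves rank less than $|D|$. So the groups are consecutive intervals with increasing multipliers. By (7), every group $D$ except the last has $\operatorname{rank}(Z_D)=|D|$, and each $Z_C$ carries the singular values $\sigma_i(Z)$ with $i\in C$.

If $\mu_j<\mu_{j+1}$, all groups after $j$ are balanced with columns of full length. Their nuclear norms sum to $A_j$, so $j$ is tight.

(ii) Singular vectors $u,v$ for a nonzero singular value of $Z_C$ satisfy $Gv=\mu_Cu$ and $G^{\mathsf T}u=\mu_Cv$. This follows from (6) if $\mu_C=0$, and from (6) and (S3) otherwise. The decomposition follows.

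Suppose that $r<k$ and $G_\perp\ne0$, and let $u,v$ be leading singular vectors of $G_\perp$. They are orthogonal to all columns of $X$ and $Y$, respectively. For $\mu_k=0$ this follows from (6). For $\mu_k>0$ it holds because those columns lie in the ranges of $U$ and $V$.

The last group is rank deficient. Apply Proposition 2 to it with any $c>0$, taking $q=q'$ if $\mu_k>0$. The direction $(uq'^{\mathsf T},vq^{\mathsf T})\in\mathcal T$ has $\|\dot Z\|_F^2\le2c$, so

$$0\le2c\,\|\nabla^2g(Z)\|-2\|G_\perp\|_2+2\mu_k.$$

Letting $c\downarrow0$ gives the bound.

(iii) Define

$$\Psi=\sum_{j=0}^{k-1}(\mu_{j+1}-\mu_j)T_j=\mu_k\|\cdot\|_*-\sum_{j=1}^{k-1}(\mu_{j+1}-\mu_j)(\sigma_1+\dots+\sigma_j).$$

By (i), $\Psi(\tilde Z)\le\Psi(Z)$ on $\mathcal K_a$. Also by (i), each sum $\sigma_1+\dots+\sigma_j$ with a nonzero coefficient is differentiable at $Z$, with gradient $\sum_{i\le j}u_iv_i^{\mathsf T}$.

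Let $W$ satisfy $U^{\mathsf T}W=0$, $WV=0$ and $\|W\|_2\le\mu_k$. The subgradient inequality for the nuclear norm gives

$$\langle U\operatorname{diag}(\mu_1,\dots,\mu_r)V^{\mathsf T}+W,\ \tilde Z-Z\rangle\le o(\|\tilde Z-Z\|_F).$$

If $r<k$, take $W=G_\perp$. If $r=k$, take $W=0$. In that case $\langle G_\perp,\tilde Z-Z\rangle=O(\|\tilde Z-Z\|_F^2)$, since $G_\perp$ is normal to the manifold of rank $k$ matrices. ∎

### 4.2 Equal column bounds

For equal bounds, Theorem 3(i) forces all multipliers to coincide. The $2k$ column constraints thus act as one nuclear norm constraint.

**Corollary 2.** Suppose that $\nabla f$ is locally Lipschitz. Let $(X,Y,S)\in\mathcal L_{\rm(FB)}$ have $k\ge1$ active columns, and put $Z=XY^{\mathsf T}$. Then $(Z,S)$ is stationary for $f$ on $\mathcal K_k\times\mathcal B^S_{\mathbb J}$. There is $\mu\ge0$ such that, with $G_\perp$ as in Theorem 3,

$$-\nabla_Zf(Z,S)=\mu UV^{\mathsf T}+G_\perp,\qquad\mu\,(k\tau^2-\|Z\|_*)=0.$$

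If $f$ is convex, and either $\operatorname{rank}(Z)<k$ or $k\ge\min\{m,n\}$, then $(Z,S)$ globally minimizes $f$ on $\{\|\cdot\|_*\le k\tau^2\}\times\mathcal B^S_{\mathbb J}$.

*Proof.* Near $Z$, the function $f(\cdot,S)$ lies below a quadratic $g$ with the same value and gradient at $Z$. The active pair locally minimizes $g\circ\varphi$, so Theorem 3 applies. Stationarity in $S$ is immediate. Under the last assumptions $\|G_\perp\|_2\le\mu$, because $G_\perp=0$ when $Z$ has rank $\min\{m,n\}$. These are the optimality conditions of the stated convex problem. ∎

**Remark 3.** First-order stationarity is not enough, in contrast with the case $\tau=\infty$ in [1, Theorem 1]. Take $\tau=1$ and $g(Z)=\frac12\|Z-\operatorname{diag}(3,2)\|_F^2$. The pair $(I_2,I_2)$ is a strong stationary point in the sense of [1], with multipliers $2$ and $1$. Yet $\operatorname{diag}(1,-1)$ is a feasible descent direction at $I_2\in\mathcal K_2$. In general, unequal multipliers on the active columns certify a direction of negative curvature.

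## 5 Convex loss functions

We now determine which bounds exclude spurious solutions uniformly over convex losses. The answer is the fundamental inequality for tight frames of [15]. For frames and nonsmooth losses it must hold strictly.

**Theorem 4.** The following statements hold.

(i) All second-order stationary points of $g\circ\varphi$ on $\mathcal B_a$ are global minimizers for every convex $C^2$ function $g$ iff $a_1\le A_0/\min\{m,n\}$.

(ii) Let $n\ge2$ and $\mathcal F_a=\{X\in\mathbb R^{n\times k}:\|X_i\|^2=a_i\ \forall i\}$. All local minimizers of $g(XX^{\mathsf T})$ on $\mathcal F_a$ are global for every real-valued convex function $g$ iff $a_1<A_0/n$.

*Proof.* We first note that on any nonconvex compact set $\mathcal K$ some convex quadratic has a nonglobal local minimizer. Choose $Z^0,Z^1\in\mathcal K$ and $s_0\in(0,1)$ with $Z^0+s_0(Z^1-Z^0)\notin\mathcal K$. Write $Z-Z^0=s(Z^1-Z^0)+E$ orthogonally, and let $g=s^2+c\|E\|_F^2$. For large $c$, we have $g>1=g(Z^1)$ on $\mathcal K\cap\{s=s_0\}$. A minimizer on $\mathcal K\cap\{s\ge s_0\}$ is then a local minimizer on $\mathcal K$, with value above $g(Z^0)=0$. Its preimages under a continuous map onto $\mathcal K$ are also nonglobal local minimizers.

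(i) Put $\ell=\min\{m,n\}$. If $a_1\le A_0/\ell$, then $k\ge\ell$, and every $Z$ with $\|Z\|_*\le A_0$ satisfies

$$T_j(Z)\le(1-j/\ell)A_0\le A_0-ja_1\le A_j\qquad(0\le j\le\ell).\tag{8}$$

So $\mathcal K_a$ is the nuclear norm ball of radius $A_0$, and Theorem 3(iii) gives global optimality.

Suppose instead that $a_1>A_0/\ell$. The set $\mathcal K_a$ contains all rank one matrices in this ball, so its convex hull is the ball. It contains no matrix with $\ell$ singular values equal to $A_0/\ell$, since these have $T_1>A_1$. Hence it is nonconvex.

(ii) Take $m=n$ and $\mathcal K^+=\{Z\in\mathcal K_a:Z\succeq0,\ \operatorname{tr}Z=A_0\}$. A pair in $\mathcal B_a$ with $\sum_i\langle X_i,Y_i\rangle=A_0$ has $X=Y\in\mathcal F_a$. Thus $\mathcal F_a$ is identified with the full preimage of $\mathcal K^+$, and openness of $\varphi$ passes to $X\mapsto XX^{\mathsf T}$.

If $a_1<A_0/n$, then $\mathcal K^+$ is convex by (8). At each of its points, $0$ is tight. No other index is tight, because (8) is strict for $j\ge1$ and $T_j=0$ for $j\ge n$. By Theorem 2(ii) the map is open everywhere. A local minimizer therefore gives a local, hence global, minimizer on $\mathcal K^+$.

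If $a_1=A_0/n$, then $Z=a_1I_n\in\mathcal K^+$ has a tie at $j=1$. In the proof of Theorem 2(iii) we have $u_i=v_i$, so $Z^\star\in\mathcal K^+$. This gives a nonglobal local minimizer.

If $a_1>A_0/n$, then $\mathcal K^+$ contains the matrices $A_0e_ie_i^{\mathsf T}$ but not their average. Hence it is nonconvex. ∎

**Remark 4.** For $k>n$ unit vectors, Theorem 4(ii) extends the Benedetto–Fickus theorem to every convex function of the frame operator, without smoothness or orthogonal invariance. The strategy of composing an open map with a convex function is that of [9], where it is applied to spectral data. Theorems 2 and 4(ii) also hold over $\mathbb C$. In the proofs one uses adjoints, unitary matrices and real parts of inner products, and inserts a unimodular factor into the generators $e_he_i^*$.

## 6 Conclusions

For every finite $\tau$, the bounded factorization model of [1] is equivalent to a problem penalized by the larger of the rank and a rounded nuclear norm. Unequal column bounds correspond to constraints on all truncated nuclear norms. The only new obstruction to the transfer of local minimizers is a tie between singular values at a tight constraint, and a norm loss realizes it at every such point. For smooth losses, second-order stationarity passes to stationarity of the product without exception. These results concern the optimization landscape. We have not shown that the proximal gradient algorithms of [1] avoid the saddle points of Remark 3.
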